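\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[text={5.9in,8.8in},centering]{geometry}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\operatorname{\mathsf P}}
\newcommand{\E}{\operatorname{\mathsf E}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\Cov}{\operatorname{\mathsf{Cov}}}
\newcommand{\ii}[1]{\operatorname{\mathsf I}\{#1\}}
\newcommand{\are}{\mathsf{ARE}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\RR}{\mathcal R}
\newcommand{\dd}{\,\mathrm d}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sharp bounds on the relative efficiency of the Kendall and Spearman
statistics under regression dependence}
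\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ and $Y$ have continuous distributions, with $Y$ stochastically increasing
in $X$. It is shown that Kendall's $\tau$ and Spearman's $\rho$ then satisfy
\[
\rho\le\tfrac34(1+\omega^2)\,\tau=1.8294\ldots\tau
\qquad\text{and}\qquad
1-\rho\ge\tfrac9{10}(1-\tau)^2,
\]
where $\omega$ is the positive root of $\omega\tanh\omega=1$. Both constants are
the best possible. These are the sharp forms, for regression dependence in one
direction, of the two upper bounds proposed by Hutchinson and Lai. It follows that,
over all such models, the exact range of Pitman's asymptotic relative efficiency
(ARE) of Kendall's test of independence to Spearman's is the interval from
$4/(1+\omega^2)^2=0.672\ldots$ to $9/4$. The model is only required to be
continuous in its parameter. If each variable is stochastically increasing in the
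other, then the ARE is always $1$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{intro}

To test independence against the alternative that $Y$ tends to grow with $X$, one
usually takes either Kendall's statistic $T$ or Spearman's statistic $S$. How much
efficiency can be lost by taking the wrong one?

Pinelis \cite{pinelis} gave a necessary and sufficient condition for the
asymptotic relative efficiency $\are_{T,S}$ at independence to equal $1$. That
condition combines smoothness and nondegeneracy of the model. He also constructed
models with $\are_{T,S}=9/4$ and $\are_{T,S}=\infty$, and in none of his examples
is $\are_{T,S}$ less than $1$. However, one who uses a rank test seldom knows the
model. What is then needed is a bound valid over a whole nonparametric class, like
the bound $0.864$ of Hodges and Lehmann \cite{HL56} for the Wilcoxon test relative
to Student's.

A natural class here is given by Lehmann's \emph{regression dependence}
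\cite{lehmann}: the conditional distribution of $Y$ given $X=x$ increases
stochastically with $x$. This class contains every model $Y=g(X,\varepsilon)$ with
$g$ nondecreasing in its first argument and $\varepsilon$ independent of $X$.

By \cite{pinelis}, $\are_{T,S}$ is the limit of $\frac94(\tau/\rho)^2$, where
$\tau$ and $\rho$ are the population coefficients. So the question leads to the
old problem of comparing $\tau$ and $\rho$. For arbitrary distributions, that
problem was studied by Daniels \cite{daniels} and by Durbin and Stuart \cite{DS},
and it was solved by Schreyer, Paulin and Trutschnig \cite{SPT}. For regression
dependence, Cap\'era\`a and Genest \cite{CG} proved that $\rho\ge\tau$. In the
other direction one has
\begin{equation}\label{eq:old}
\rho\le3\tau\qquad\text{and}\qquad1-\rho\ge\tfrac12(1-\tau)^2.
\end{equation}
The first of these bounds holds under positive quadrant dependence
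\cite{lehmann,nelsen}, and the second one is that of Durbin and Stuart.

Hutchinson and Lai \cite{HLai} conjectured that
\begin{equation}\label{eq:HL}
\rho\le\tfrac32\tau\qquad\text{and}\qquad1-\rho\ge(1-\tau)^2,
\end{equation}
and also $(1+\rho)^2\ge1+3\tau$, when each variable is stochastically increasing
in the other. A counterexample to $\rho\le\frac32\tau$ is given in
\cite[Chapter~5]{nelsen}, and one to the last inequality in \cite{MRG}. The limit
$\rho/\tau\to\frac32$ at independence was obtained in \cite{FN} for sufficiently
regular families. Recently, both coefficients were compared with Chatterjee's
under positive dependence in \cite{rockel}. We are not aware of published bounds
of the form \eqref{eq:old} with better constants for the whole regression
dependent class.

In this paper, the best constants for that class are found. They are
$1.8294\ldots$ in place of $3$, and $\frac9{10}$ in place of $\frac12$. The
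resulting exact range of $\are_{T,S}$ is $[0.672\ldots,2.25]$. Thus, under weak
regression dependence, Kendall's test can need asymptotically up to $1.49$ times
as many observations as Spearman's, whereas Spearman's can need up to $2.25$ times
as many as Kendall's.

Both new inequalities come from one observation. If $a<b$, then for any number $z$
either $a<z$ or $z<b$. We apply this to the conditional quantile function at three
points and integrate over triples of points. The main task is to find weights on
the triples for which nothing is lost.

Section~\ref{setting} describes the setting and expresses $\tau$ and $\rho$ in
terms of inversions. The main results are stated in Section~\ref{main}. In
Section~\ref{suff}, regression dependence in both directions is shown to force
$\are_{T,S}=1$. The extremal models are presented in Section~\ref{models}. All
proofs are collected in Section~\ref{proofs}.

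\section{Regression dependence and the asymptotic relative efficiency}
\label{setting}

Let $X$ and $Y$ have continuous distribution functions and copula $C$. Let $(U,V)$
and $(U',V')$ be independent pairs with distribution function $C$. Then
\[
\tau=\tau(C)=\E\sign(U'-U)\sign(V'-V),\qquad\rho=\rho(C)=12\Cov(U,V).
\]
Both functionals are nondecreasing in $C$ and continuous with respect to uniform
convergence \cite[Chapter~5]{nelsen}. Put $\Pi(u,v):=uv$ and $M(u,v):=\min(u,v)$.

Regression dependence of $Y$ on $X$ means that $C(u,v)$ is concave in $u$ for each
$v$. Let $\RR$ denote the set of all such copulas. It is convex and compact. If
$C\in\RR$ and $C\ne\Pi$, then $C\ge\Pi$, and so $\rho>0$ and $\tau>0$ by
\eqref{eq:old}.

By a \emph{model} we mean a family $(C_\theta)_{0\le\theta\le1}$ of copulas,
continuous in $\theta$, with $C_0=\Pi$ and $C_\theta\ne\Pi$ for $\theta>0$. The
model is \emph{regression dependent} if $C_\theta\in\RR$ for all $\theta$.

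We use the notion of $\are$ developed in \cite[Section~2]{pinelis}. By
\cite[Proposition~3.1]{pinelis}, for samples of size $n$ the statistics $T$ and
$S$ are asymptotically normal with means $\tau$ and $\rho$ and variances
$\sigma_T^2/n$ and $\sigma_S^2/n$, where
\begin{align*}
\sigma_T^2&=16\Var\big(2C(U,V)-U-V\big),\\
\sigma_S^2&=144\Var\Big((1-U)(1-V)+\int_0^1C(U,v)\dd v+\int_0^1C(u,V)\dd u\Big).
\end{align*}
The convergence is uniform as long as $\sigma_T$ and $\sigma_S$ stay away from
$0$. These variances are continuous in $C$, and at $C=\Pi$ they equal $\frac49$
and $1$.

Consider a regression dependent model, and fix $\alpha,\beta>0$ with
$\alpha+\beta<1$. Let $n_T$ and $n_S$ be sample sizes at which the two one-sided
tests of asymptotic level $\alpha$ have powers tending to $1-\beta$ as
$\theta\downarrow0$. Then, by \cite[Section~2]{pinelis},
\begin{equation}\label{eq:are}
\frac{n_S}{n_T}\sim\frac94\Big(\frac{\tau(C_\theta)}{\rho(C_\theta)}\Big)^2 .
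\end{equation}
The lower and upper limits of this expression as $\theta\downarrow0$ are denoted
by $\underline{\are}_{T,S}$ and $\overline{\are}_{T,S}$. When they coincide, their
common value is $\are_{T,S}$.

Let $U$ and $W$ be independent and uniform on $(0,1)$. Every $C\in\RR$ is the
copula of a pair
\begin{equation}\label{eq:q}
(U,Y),\qquad Y=q(U,W),
\end{equation}
where $q$ is a Borel function nondecreasing in each argument and $Y$ has a
continuous distribution. Indeed, one can take the conditional quantile function
$q(u,w):=\inf\{v\in[0,1]\colon\partial_u^+C(u,v)\ge w\}$, and then $Y$ is uniform
on $(0,1)$. Conversely, the copula of any such pair is in $\RR$.

For $0<s<u<1$, consider the area of the set of \emph{inversions},
\begin{equation}\label{eq:D}
D(s,u):=\int_{0<w'<w<1}\ii{q(s,w)<q(u,w')}\dd w\dd w'\in[0,\tfrac12],
\end{equation}
where $\ii\cdot$ is the indicator. If the conditional distributions of $Y$ are
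continuous, then $\frac12+D(s,u)$ is the Mann--Whitney probability that a response
at $u$ exceeds an independent response at $s$.

\begin{proposition}\label{prop:inv}
For any pair \eqref{eq:q},
\begin{equation}\label{eq:inv}
\tau=4\iint_{s<u}D(s,u)\dd s\dd u,\qquad
\rho=12\iint_{s<u}(u-s)D(s,u)\dd s\dd u .
\end{equation}
\end{proposition}

So $\rho/(3\tau)$ is the mean length $u-s$ of an inversion. The idea of writing
Spearman's coefficient as a weighted count of inversions goes back to \cite{DS}. A
representation of $\tau$ as an integral over pairs of covariate values is also
used in \cite{rockel}.

\section{Kendall's and Spearman's coefficients and the range of their relative
efficiency}\label{main}

Let $\omega=1.199678\ldots$ be the positive root of $\omega\tanh\omega=1$, and put
\[
\kappa:=\frac{1+\omega^2}4=0.6098\ldots,\qquad
c:=3\kappa=1.8294\ldots,\qquad
t_0:=\frac{\omega^2-1}{4\omega^2}=0.076\ldots.
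\]

\begin{theorem}\label{th:ineq}
For every $C\in\RR$,
\[
\tau\le\rho\le\min\big\{c\,\tau,\ 1-\tfrac9{10}(1-\tau)^2\big\}.
\]
\end{theorem}

The inequality $\tau\le\rho$ is due to Cap\'era\`a and Genest \cite{CG}. The next
theorem shows that none of the three bounds can be improved by changing its
constant.

\begin{theorem}\label{th:region}
There is a function $\bar\rho\colon[0,1]\to[0,1]$ such that
\[
\{(\tau(C),\rho(C))\colon C\in\RR\}
=\{(t,r)\colon0\le t\le1,\ t\le r\le\bar\rho(t)\}.
\]
Moreover,
\begin{enumerate}[\upshape(I)]
\item $\bar\rho(t)=ct$ if and only if $t\le t_0$;
\item $\big(1-\bar\rho(t)\big)/(1-t)^2\to\frac9{10}$ as $t\uparrow1$.
\end{enumerate}
\end{theorem}

We can now answer the question asked in the introduction.

\begin{theorem}\label{th:are}
In every regression dependent model,
\[
0.672\ldots=\frac4{(1+\omega^2)^2}
\le\underline{\are}_{T,S}\le\overline{\are}_{T,S}\le\frac94 .
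\]
Every number in the closed interval $[4/(1+\omega^2)^2,\,9/4]$ is the value of
$\are_{T,S}$ in some regression dependent model.
\end{theorem}

\begin{remark}
Relative to the other test, the worst efficiency of $T$ is therefore $0.672\ldots$
and that of $S$ is $4/9$. In this minimax sense, Kendall's test is the safer of
the two under regression dependence. The bounds \eqref{eq:old} give only
$\underline{\are}_{T,S}\ge\frac14$, which would not decide the comparison.
\end{remark}

\begin{remark}
Theorem~\ref{th:ineq} remains true in the presence of ties, for instance for
ordered contingency tables, if one puts
\[
\tau:=\E\sign(X-X')\sign(Y-Y'),\qquad\rho:=3\E\sign(X-X')\sign(Y-Y''),
\]
where the primes refer to independent copies of $(X,Y)$. Indeed, break the ties in
$X$ and in $Y$ by independent uniform variables. This changes neither expectation.
It also preserves regression dependence, because each value of the new conditional
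distribution function has the form $(1-b)\P(Y<y\mid X)+b\P(Y\le y\mid X)$ with
$b\in[0,1]$.
\end{remark}

\begin{remark}
Two questions are not settled here. First, $\bar\rho(t)$ is not found explicitly
for $t_0<t<1$. Second, the conjecture of Hutchinson and Lai concerns the smaller
class with regression dependence in both directions. Theorem~\ref{th:ineq} applies
to that class, but the sharpness of its constants is claimed only for $\RR$.
\end{remark}

\section{A general condition sufficient for $\are_{T,S}=1$}\label{suff}

The sufficient conditions in \cite[Section~4]{pinelis} control the rate at which
$C_\theta$ approaches $\Pi$. The following one involves only the shape of each
copula.

\begin{proposition}\label{prop:two}
Suppose that a copula $C\ne\Pi$ is concave in each of its two arguments. Then
\[
|3\tau-2\rho|\le\frac{16}3\,\rho^2\ln\frac{3e}{2\rho}.
\]
Hence $\are_{T,S}=1$ in every model in which each of the two variables is
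regression dependent on the other.
\end{proposition}

This covers all models with totally positive densities of order $2$, such as the
normal and Frank models with a positive parameter. It also covers the singular
model $\mathsf{AS}$ of \cite{pinelis}, which is an ordinal sum of $M$, $\Pi$ and
$M$.

\section{$\are_{T,S}$ for specific models of dependence}\label{models}

\subsection{Strip models}

Any dependence can be made weak by confining it to a thin horizontal strip. For
$C\in\RR$ and $\theta\in(0,1]$, let
\[
C^\theta(u,v):=
\begin{cases}
\theta\,C(u,v/\theta)&\text{if }v\le\theta,\\
uv&\text{if }v\ge\theta,
\end{cases}
\]
and let $C^0:=\Pi$. If $C\ne\Pi$, then $(C^\theta)$ is a regression dependent
model.

\begin{proposition}\label{prop:strip}
One has $\tau(C^\theta)=\theta^2\tau(C)$ and $\rho(C^\theta)=\theta^2\rho(C)$.
\end{proposition}

In particular, $(M^\theta)$ is a mixture of independence and complete dependence,
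in the spirit of those in \cite{pinelis}. For this model $\tau=\rho=\theta^2$, and
so $\are_{T,S}=9/4$.

\subsection{Threshold models}

For a nondecreasing function $\varphi\colon[0,1]\to[0,\infty)$, let
\begin{equation}\label{eq:thr}
Y:=W+\lfloor W+\varphi(U)\rfloor .
\end{equation}
This is a special case of \eqref{eq:q}. If $\varphi\le1$, then the response is the
noise $W$, raised by $1$ when $W$ reaches the threshold $1-\varphi(U)$. The
extremal $\varphi$ will be the function
\begin{equation}\label{eq:m}
m(u):=\frac12+\frac{\mu\big((2u-1)/\omega\big)}{2\mu(1/\omega)},
\qquad\text{where}\quad\mu(z):=\artanh z+\frac z{1-z^2}.
\end{equation}
Note that $m(0)=0$ and $m(1)=1$. Since $\mu'(z)=2/(1-z^2)^2$, the derivative $m'$
is bounded below by a positive constant.

\begin{proposition}\label{prop:thr}
Consider the pair $(U,Y)$ given by \eqref{eq:thr}.
\begin{enumerate}[\upshape(i)]
\item If $\varphi\le1$, then $D(s,u)=\frac12(\varphi(u)-\varphi(s))^2$.
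\item If $\varphi=\theta m$ with $\theta\in[0,1]$, then $\tau=\theta^2t_0$ and
$\rho=c\,\tau$.
\item If $\varphi(u)=Nu$ and the real number $N$ tends to $\infty$, then
\[
1-\tau=\frac5{3N}+O(N^{-2}),\qquad1-\rho=\frac5{2N^2}+O(N^{-3}).
\]
\end{enumerate}
\end{proposition}

Thus, the model $\varphi=\theta m$ is least favorable to Kendall's test. The
simpler choice $\varphi(u)=\theta u$ is nearly as unfavorable. For it, (i) and
\eqref{eq:inv} give $\tau=\theta^2/6$ and $\rho=3\theta^2/10$, so that
$\are_{T,S}=25/36=0.694\ldots$. These two models violate the first inequality in
\eqref{eq:HL} arbitrarily close to independence. The pairs in (iii) violate the
second one for large $N$.

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Proposition~\ref{prop:inv}]
Let $(U',W',Y')$ be an independent copy of $(U,W,Y)$. Let $V$ be the value at $Y$
of the distribution function of $Y$. Since $\E(\sign(Y-Y')\mid U,W)=2V-1$, we have
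\[
\tau=\E\sign(U'-U)\sign(Y'-Y),\qquad\rho=3\E(U'-U)\sign(Y'-Y).
\]
Both expectations become $0$ if $Y,Y'$ are replaced by $W,W'$. So $\sign(Y'-Y)$
may be replaced in them by $\sign(Y'-Y)-\sign(W'-W)$.

Almost surely $Y\ne Y'$. Also, $Y\le Y'$ whenever $U<U'$ and $W<W'$. Hence, on the
event $\{U<U'\}$, the latter difference of signs is almost surely
$2\ii{W>W',\,Y<Y'}$. By symmetry, the event $\{U>U'\}$ makes the same contribution
to each expectation. This gives \eqref{eq:inv}.
\end{proof}

Two lemmas are needed for the inequality $\rho\le c\tau$. The first says that
$\sqrt D$ obeys the triangle inequality.

\begin{lemma}\label{lem:tri}
For $0<s<x<u<1$ and $\lambda\in(0,1)$,
\begin{equation}\label{eq:tri}
D(s,u)\le\frac{D(s,x)}\lambda+\frac{D(x,u)}{1-\lambda}.
\end{equation}
Consequently, $\sqrt{D(s,u)}\le\sqrt{D(s,x)}+\sqrt{D(x,u)}$.
\end{lemma}

\begin{proof}
For $w'<w$, put $w'':=w-\lambda(w-w')$. Then
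\[
\ii{q(s,w)<q(u,w')}\le\ii{q(s,w)<q(x,w'')}+\ii{q(x,w'')<q(u,w')}.
\]
The linear maps $(w,w')\mapsto(w,w'')$ and $(w,w')\mapsto(w'',w')$ send the
triangle $\{0<w'<w<1\}$ injectively into itself. Their Jacobians are $\lambda$ and
$1-\lambda$. Integrating over the triangle, we get \eqref{eq:tri}. The second
claim follows on taking the infimum over $\lambda$.
\end{proof}

\begin{lemma}\label{lem:m}
With $m$ as in \eqref{eq:m}, let
\[
k(s,u):=\big(|u-s|-\kappa\big)\big(m(u)-m(s)\big).
\]
Then $\int_0^1k(s,u)\dd s=0$ for every $u\in[0,1]$. Also, $2\Var m(U)=t_0$.
\end{lemma}

\begin{proof}
Let $f(x):=\mu(x/\omega)$ for $x\in[-1,1]$, and write $z:=x/\omega$. The function
$f$ is odd. The function $\mu(z)$ is the derivative of $z\artanh z-1$, and the
latter vanishes at $z=1/\omega=\tanh\omega$. We claim that
\begin{equation}\label{eq:f}
(\omega^2-x^2)f(x)=-\int_{-1}^1|x-x'|f(x')\dd x'.
\end{equation}
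Both sides vanish at $x=0$. The left side equals
$\omega^2\big((1-z^2)\artanh z+z\big)$, whose derivative in $x$ is
$2\omega(1-z\artanh z)$. The derivative of the right side is
$2\int_x^1f=2\omega(1-z\artanh z)$ as well. This proves \eqref{eq:f}.

Since $\int_{-1}^1|x-x'|\dd x'=1+x^2$ and $\int_{-1}^1f=0$, it follows that
\[
\int_{-1}^1\big(|x-x'|-2\kappa\big)\big(f(x)-f(x')\big)\dd x'
=\big(1+x^2+\omega^2-x^2-4\kappa\big)f(x)=0.
\]
With $x=2u-1$ and $x'=2s-1$, this is the first assertion.

Next, $\mu(\tanh t)=t+\sinh t\cosh t$, and so
$\mu_0:=\mu(1/\omega)=\omega^3/(\omega^2-1)$. The substitution $z=\tanh t$ gives
\[
\int_0^{1/\omega}\mu(z)^2\dd z
=\Big[t^2\tanh t+\frac{\sinh t\cosh t-t}2\Big]_0^\omega=\frac{\mu_0}2.
\]
Therefore $\Var m(U)=\omega(\mu_0/2)/(4\mu_0^2)=(\omega^2-1)/(8\omega^2)=t_0/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ineq}]
Let $q$ be the conditional quantile function, so that $0\le q\le1$ and $q(U,W)$ is
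uniform.

\medskip\noindent\emph{Step 1: $\tau\le\rho$.}
We include a short proof of this known inequality. By the monotonicity of $q$, for
$s<x<u$ both $D(s,x)$ and $D(x,u)$ are at most $D(s,u)$. So, by \eqref{eq:inv},
\begin{align*}
0&\le\iiint_{s<x<u}\big(2D(s,u)-D(s,x)-D(x,u)\big)\dd s\dd x\dd u\\
&=\iint_{s<u}\big(3(u-s)-1\big)D(s,u)\dd s\dd u=\frac{\rho-\tau}4.
\end{align*}

\medskip\noindent\emph{Step 2: $\rho\le c\tau$.}
For $s<u$, let
\[
g(s,u):=\frac{D(s,u)}{m(u)-m(s)}.
\]
For $s<x<u$, write $A:=m(x)-m(s)$ and $B:=m(u)-m(x)$. Taking $\lambda=A/(A+B)$ in
\eqref{eq:tri}, we obtain
\begin{equation}\label{eq:sub}
g(s,u)\le g(s,x)+g(x,u).
\end{equation}

The function $k$ of Lemma~\ref{lem:m} is antisymmetric, and it integrates to $0$
in either argument. For all $s,x,u\in[0,1]$, define
\[
K(s,x,u):=k(s,u)+k(u,x)+k(x,s).
\]
Then $K$ changes sign when any two of its arguments are interchanged, and
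\begin{equation}\label{eq:hodge}
\int_0^1K(s,x,u)\dd x=k(s,u).
\end{equation}
(This is the recovery of a divergence-free flow on a complete graph from its
circulations around triangles, as in combinatorial Hodge theory \cite{JLYY}.) The
key point is that for $s<x<u$ the terms containing $\kappa$ cancel, and
\begin{equation}\label{eq:Kpos}
K(s,x,u)=(x-s)B+(u-x)A>0 .
\end{equation}

Since $m'$ is bounded away from $0$, \eqref{eq:Kpos} shows that $K/A$ and $K/B$
are bounded on $\{s<x<u\}$. So the product of $K(s,x,u)$ with each of the three
terms in \eqref{eq:sub} is bounded there. Multiply \eqref{eq:sub} by $K(s,x,u)$,
integrate, and rename the variables in two of the terms. This yields
\begin{align}
0&\ge\iiint_{s<x<u}K(s,x,u)\big(g(s,u)-g(s,x)-g(x,u)\big)\dd s\dd x\dd u
\label{eq:cert}\\
&=\iint_{s<u}g(s,u)\Big(\int_s^uK(s,x,u)\dd x-\int_u^1K(s,u,x)\dd x
-\int_0^sK(x,s,u)\dd x\Big)\dd s\dd u.\notag
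\end{align}
By the antisymmetry of $K$ and \eqref{eq:hodge}, the expression in the large
parentheses equals $k(s,u)$. So, by \eqref{eq:inv}, the integral in
\eqref{eq:cert} equals
\[
\iint_{s<u}(u-s-\kappa)D(s,u)\dd s\dd u=\frac{\rho-c\tau}{12}.
\]

\medskip\noindent\emph{Step 3: $1-\rho\ge\frac9{10}(1-\tau)^2$.}
We may assume that $\tau<1$. Put $q(0,w):=0$, and extend $q$ to all real $u$ by
the rule $q(u+1,w)=q(u,w)+1$. For $t>0$ and $0<w'<w<1$, let
\[
I(t,w,w'):=\int_0^1\ii{q(s,w)<q(s+t,w')}\dd s\in[0,1].
\]
The integrand is $1$-periodic in $s$. So, inserting the intermediate value
$q(s+t_1,w'')$, we get
\begin{equation}\label{eq:Isub}
I(t_1+t_2,w,w')\le I(t_1,w,w'')+I(t_2,w'',w')
\end{equation}
for $t_1,t_2>0$ and $w'<w''<w$.

In the rest of this step, $\int_\triangle$ denotes the integral over
$\{0<w'<w<1\}$, and $\delta:=w-w'$. Note that
$\int_\triangle\psi(\delta)=\int_0^1\psi(\delta)(1-\delta)\dd\delta$. For almost
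all $(s,w)\in(0,1)^2$ we have $q(s,w)<1$, and then $q(s,w)<q(s+t,w')$ whenever
$s+t\ge1$. Therefore \eqref{eq:inv} can be rewritten as
\[
\int_\triangle\int_0^\infty(1-I)\dd t=\frac{1-\tau}4,\qquad
\int_\triangle\int_0^\infty t\,(1-I)\dd t=\frac{1-\rho}{12}.
\]
Take any $h>0$. Substitute $t=h(\delta+y)$, and put
$J(y,w,w'):=I\big(h(\delta+y),w,w'\big)$. Then
\begin{equation}\label{eq:h}
\frac{1-\rho}{12}-h\,\frac{1-\tau}4
=h^2\int_\triangle\int_{-\delta}^\infty(\delta+y-1)(1-J)\dd y .
\end{equation}

By \eqref{eq:Isub},
\[
J(y_1+y_2,w,w')\le J(y_1,w,w'')+J(y_2,w'',w').
\]
Integrate this inequality with respect to Lebesgue measure over the set
\[
0<w'<w''<w<1,\qquad y_1>0,\quad y_2>0,\quad y_1+y_2<1.
\]
After the variables are renamed, each of the three terms becomes a weighted
integral of $J(y,w,w')$ over $0<y<1$ and $0<w'<w<1$. On the left, the weight is
$y\delta$. On the right, the weights are $(1-y)w'$ and $(1-y)(1-w)$, with sum
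$(1-y)(1-\delta)$. Since $y\delta-(1-y)(1-\delta)=\delta+y-1$, we conclude that
\begin{equation}\label{eq:J}
\int_\triangle\int_0^1(\delta+y-1)J\dd y\le0 .
\end{equation}

Now split the integral on the right of \eqref{eq:h} into three parts. For $y>1$,
the integrand is nonnegative. By \eqref{eq:J}, the part with $0<y<1$ is at least
\[
\int_\triangle\int_0^1(\delta+y-1)\dd y
=\int_0^1\big(\delta-\tfrac12\big)(1-\delta)\dd\delta=-\tfrac1{12}.
\]
For $y<0$ we have $\delta+y-1<0$ and $1-J\le1$, so that this part is at least
\[
\int_\triangle\int_{-\delta}^0(\delta+y-1)\dd y
=\int_0^1\big(\tfrac12\delta^2-\delta\big)(1-\delta)\dd\delta=-\tfrac18 .
\]
Thus $1-\rho\ge3h(1-\tau)-\frac52h^2$. It remains to take $h=\frac35(1-\tau)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strip}]
Let $q$ be the conditional quantile function of $C$. The copula $C^\theta$ is
generated, as in \eqref{eq:q}, by the function equal to $\theta q(u,w/\theta)$ for
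$w<\theta$ and to $w$ for $w\ge\theta$. For this function, an inversion in
\eqref{eq:D} requires $w'<w<\theta$. So $D$ is multiplied by $\theta^2$, and
\eqref{eq:inv} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:thr}]
Since $0<w-w'<1$, the inequality $q(s,w)<q(u,w')$ here means that
\begin{equation}\label{eq:floor}
\lfloor w+\varphi(s)\rfloor<\lfloor w'+\varphi(u)\rfloor .
\end{equation}

(i) If $\varphi\le1$, then \eqref{eq:floor} says that
$1-\varphi(u)\le w'<w<1-\varphi(s)$. This is a triangle of area
$\frac12(\varphi(u)-\varphi(s))^2$.

(ii) By (i), \eqref{eq:inv} and Lemma~\ref{lem:m}, we have
$\tau=2\theta^2\Var m(U)=\theta^2t_0$ and
\[
\rho-c\tau=6\theta^2\iint_{s<u}k(s,u)\big(m(u)-m(s)\big)\dd s\dd u
=3\theta^2\int_0^1\!\!\int_0^1k(s,u)\big(m(u)-m(s)\big)\dd s\dd u=0.
\]

(iii) Put $a:=Ns$, $t:=N(u-s)$ and $\delta:=w-w'$. Condition \eqref{eq:floor}
fails if and only if $t<\delta+1-\{w+a\}$, where $\{\cdot\}$ is the fractional
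part. Hence $1-2D(s,u)=p(a,t)$ for a function $p$ that does not depend on $N$, is
$1$-periodic in $a$, and vanishes for $t\ge2$. Moreover,
\[
\int_0^1p(a,t)\dd a=\P(Z>t),\qquad Z:=Z_1+Z_2,
\]
where $Z_1$ has density $2(1-\delta)$ on $(0,1)$ and $Z_2$ is an independent
uniform variable on $(0,1)$. One has $\E Z=\frac13+\frac12=\frac56$ and
$\E Z^2=\frac16+\frac13+\frac13=\frac56$. By \eqref{eq:inv},
\begin{align*}
1-\tau&=\frac2{N^2}\int_0^N\!\!\int_0^{N-a}p(a,t)\dd t\dd a
=\frac{2\E Z}N+O(N^{-2}),\\
1-\rho&=\frac6{N^3}\int_0^N\!\!\int_0^{N-a}t\,p(a,t)\dd t\dd a
=\frac{3\E Z^2}{N^2}+O(N^{-3}).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:region}]
Each $t\in[0,1]$ is the value of $\tau$ at $M^{\sqrt t}\in\RR$. By compactness,
the maximum
\[
\bar\rho(t):=\max\{\rho(C)\colon C\in\RR,\ \tau(C)=t\}
\]
exists. By Theorem~\ref{th:ineq}, $\bar\rho(0)=0$, and every attainable pair
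$(t,r)$ satisfies $t\le r\le\bar\rho(t)$.

Conversely, let $t>0$ and $t\le r\le\bar\rho(t)$, and let $C$ attain
$\bar\rho(t)$. The copulas $(1-b)C+bM$ with $b\in[0,1]$ belong to $\RR$. They
dominate $C$, and so they have $\tau\ge t$. Along this segment, $\rho/\tau$ moves
continuously from $\bar\rho(t)/t$ to $1$. Choose $b$ for which $\rho/\tau=r/t$,
and then use Proposition~\ref{prop:strip} to reduce $\tau$ to $t$. This shows that
the pair $(t,r)$ is attained.

\medskip\noindent(I) For $t\le t_0$, the equality $\bar\rho(t)=ct$ follows from
Theorem~\ref{th:ineq} and Proposition~\ref{prop:thr}(ii).

Suppose now that $\rho=c\tau$ for some $C\in\RR$. Then equality holds in
\eqref{eq:cert}. By \eqref{eq:Kpos}, equality holds in \eqref{eq:sub} for almost
all triples. Put $\gamma(s,u):=\sqrt{2D(s,u)}/(m(u)-m(s))$ and
$\lambda:=A/(A+B)$. For almost all $s<x<u$, we then have
\[
\gamma(s,u)^2=\lambda\gamma(s,x)^2+(1-\lambda)\gamma(x,u)^2,
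\qquad
\gamma(s,u)\le\lambda\gamma(s,x)+(1-\lambda)\gamma(x,u),
\]
where the inequality comes from Lemma~\ref{lem:tri}. The strict convexity of the
square forces $\gamma(s,x)=\gamma(x,u)=\gamma(s,u)$.

Hence $\gamma(s,u)=\gamma(s,u')=\gamma(s',u')$ for almost all $s'<s<u<u'$. Any two
compact subintervals of $(0,1)$ lie inside $(s',u')$ for a set of pairs $(s',u')$
of positive measure. So $\gamma$ equals a constant $\gamma_0$ almost everywhere.
Since $2D\le1$ and $m(1)-m(0)=1$, we have $\gamma_0\le1$. Thus
$\tau=2\gamma_0^2\Var m(U)\le t_0$.

\medskip\noindent(II) Let $\tau_N$ and $\rho_N$ be the coefficients of the pair
\eqref{eq:thr} with $\varphi(u)=Nu$, for real $N\ge0$. By \eqref{eq:inv},
\eqref{eq:floor} and dominated convergence, $\tau_N$ is continuous in $N$. It
vanishes at $N=0$ and tends to $1$ as $N\to\infty$. It is less than $1$ for every
$N$, because \eqref{eq:floor} fails when $N(u-s)<w-w'$. So each $t\in(0,1)$ equals
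$\tau_N$ for some $N=N(t)$, and $N(t)\to\infty$ as $t\uparrow1$. By
Theorem~\ref{th:ineq} and Proposition~\ref{prop:thr}(iii),
\[
\frac9{10}\le\frac{1-\bar\rho(t)}{(1-t)^2}\le\frac{1-\rho_N}{(1-\tau_N)^2}
\longrightarrow\frac{5/2}{(5/3)^2}=\frac9{10}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:are}]
By Theorem~\ref{th:ineq}, $1/c\le\tau(C_\theta)/\rho(C_\theta)\le1$ for all
$\theta>0$. Also, $9/(4c^2)=4/(1+\omega^2)^2$. So the bounds follow from
\eqref{eq:are}.

Given $b\in[1,c]$, Theorem~\ref{th:region} provides $C\in\RR$ with $\tau=t_0$ and
$\rho=bt_0$. By Proposition~\ref{prop:strip}, the model $(C^\theta)$ has
$\are_{T,S}=9/(4b^2)$. These values fill the stated interval.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $a:=C-\Pi$ and $L:=\max a\in(0,\frac14]$. The function $a$ is concave in each
argument and vanishes on the boundary of the unit square. We use the standard
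formulas
\[
\rho=12\iint a,\qquad\tau=1-4\iint\partial_uC\,\partial_vC;
\]
see \cite[Section~5.1]{nelsen}. Integration by parts turns them into
\[
3\tau-2\rho=-12\iint\partial_ua\,\partial_va .
\]
By concavity in $u$, $\int_0^1|\partial_ua|\dd u\le2L$ for each $v$. By concavity
in $v$ and the inequalities $0\le\partial_vC\le1$,
\[
|\partial_va|\le\min\Big\{1,\frac L{\min(v,1-v)}\Big\}.
\]
The integral of this bound over $v\in(0,1)$ is $2L\ln\frac e{2L}$. Hence
$|3\tau-2\rho|\le48L^2\ln\frac e{2L}$.

The integral of a nonnegative concave function over $[0,1]$ is at least half of
its maximum. Applying this in each variable, we get $\iint a\ge L/4$, that is,
$L\le\rho/3$. The function $L\mapsto L^2\ln\frac e{2L}$ increases on
$(0,\frac13]$, and so the stated inequality follows.

Finally, in any model $\rho(C_\theta)\to0$ as $\theta\downarrow0$. If every
$C_\theta$ is concave in each argument, the inequality just proved gives
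$\tau(C_\theta)/\rho(C_\theta)\to\frac23$. Then $\are_{T,S}=1$ by \eqref{eq:are}.
\end{proof}

\end{document}
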